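\documentclass[reprint,amsfonts,amssymb,amsmath,nofootinbib,pra,aps,twocolumn]{revtex4-2}
\usepackage{amsthm,braket}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\var}{{\rm Var}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\LPI}{\mathcal{L}^{\rm PI}}
\newcommand{\dPI}{d_{\rm PI}}
\newcommand{\tn}{^{\otimes n}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\ev}[1]{\langle #1\rangle_v}

\begin{document}
\title{Optimal shallow classical shadows with permutation symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Permutation-invariant (PI) properties of $n$ qudits can be estimated by applying the same random rotation to every qudit and counting the outcomes. Sauvage and Larocca introduced this shallow classical shadow and, for qubits, inferred from numerics a variance bound in the Frobenius norm. That bound can be exponentially large for bounded observables. Here we determine the worst-case cost of the protocol in every fixed local dimension $D$. For observables of unit spectral norm the optimal variance is $\Theta(n^{D^2-1})$, hence $\Theta(n^3)$ for qubits, and a closed-form estimator attains it. Up to a polylogarithmic factor, no protocol made of single-qudit measurements does better, even if it is adaptive and knows the observable in advance. One layer of two-qudit gates does better, with variance $\mathcal{O}(n^{D^2-3/2})$. We also prove the numerically observed value $1/(2n+1)$ of the smallest eigenvalue of the qubit measurement channel.
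\end{abstract}
\maketitle

\section{Introduction}
A complete description of a many-body quantum state is too large to be learned, and experiments have to settle for selected properties. Classical shadows (CSs)~\cite{hkp} obtain many of these from one set of random measurements. To estimate the expectation values of $M$ observables within $\varepsilon$, with failure probability $\delta$, a median of means over
\begin{equation}\label{eq:samples}
S\in\mathcal{O}\Big(\frac{\log(M/\delta)}{\varepsilon^2}\max_m\var[\hat o_m]\Big)
\end{equation}
samples suffices. The cost of a protocol is thus governed by its single-shot variances.

Sauvage and Larocca~\cite{sl} proposed to reduce these variances by matching the measurements to known symmetries. Their main construction, \emph{symm-PI}, addresses permutation-invariant (PI) states or observables and needs just one layer of identical single-qudit rotations. They proved that it gives unbiased estimates of all PI observables. For $n$ qubits they reported
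\begin{equation}\label{eq:old}
\var[\hat o]\le(2n+1)\|O\|_2^2,
\end{equation}
based on a numerical evaluation of the smallest eigenvalue of the measurement channel. As they pointed out, the Frobenius norm can make this bound very loose: for $O=Z\tn$ it equals $(2n+1)2^n$. Their analysis leaves open the true cost of a bounded PI observable, the variance for qudits, and whether another shallow protocol would be better.

\subsubsection{Scope and contributions}
We address these three questions for $n$ qudits of dimension $D$. The space of PI operators has dimension $\dPI=\binom{n+D^2-1}{n}$. Asymptotic statements are for fixed $D$.

First, the symm-PI data admit a closed-form unbiased estimator with
\begin{equation}
\var[\hat o]\le\dPI\|O\|_\infty^2
\end{equation}
for every state and every PI observable (Theorem~\ref{thm:upper}). For qubits the same estimator also replaces $2n+1$ by $n+1$ in Eq.~\eqref{eq:old}. The estimator of Ref.~\cite{sl} obeys the same bounds up to a factor $D^D/D!$, and Eq.~\eqref{eq:old} holds for it rigorously (Proposition~\ref{prop:channel}).

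Second, and this is the main technical result, the order $\dPI$ cannot be improved (Theorem~\ref{thm:lower}). There is a PI observable of unit norm that requires $\Omega(n^{D^2-1}\log(1/\delta)/\varepsilon^2)$ samples, however the common rotations are chosen and the data are processed. Up to a polylogarithmic factor, the same lower bound holds for \emph{all} fully separable measurements. Thus symm-PI is nearly optimal among single-qudit protocols, including those that are adaptive and tailored to the observable.

Third, measuring the qudits in pairs breaks this barrier. One layer of two-qudit gates gives variance $\mathcal{O}(n^{D^2-3/2})\|O\|_\infty^2$ (Theorem~\ref{thm:pair}).

\subsubsection{Related works}
Measuring all qubits in a common basis goes back to PI tomography~\cite{toth,moroder}, and was studied as a CS with globally controlled rotations in Ref.~\cite{vankirk}. PI-CSs have since been used in the simulation of equivariant circuits~\cite{chang} and in the study of shadow verification~\cite{karaiskos}. Tomography of symmetric states without locality constraints is treated in Ref.~\cite{yoshida}.

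The spectral-norm guarantees for all PI observables that we are aware of rely on the Schur transform. The deep protocols of Ref.~\cite{sl}, which follow Ref.~\cite{anschuetz}, have variance $\mathcal{O}(n^2)\|O\|_\infty^2$ for qubits. We do not improve on those, and Theorem~\ref{thm:lower} shows that single-qubit measurements cannot match them. Closest to our setting, West \emph{et al.}~\cite[Theorem~3]{west} combine collective qubit rotations with a Schur-basis measurement and obtain $\frac43(n+1)^4\|O\|_\infty^2$. Their outcome determines the Hamming weight, so our bound $\binom{n+3}{3}\|O\|_\infty^2$ is available from their data too. It saves a factor of order $n$ and needs no entangling gate.

Several of our tools are borrowed. Inverting measurement data by Schur orthogonality is the method of group tomography~\cite{cassinelli,dariano}, and for qubits our estimator is a sum of the spin-tomography kernels of Ref.~\cite{dariano}. The least-squares property of the usual CS estimator is standard in frame theory; see Ref.~\cite{innocenti}. The lower bound uses the two-point method~\cite{tsybakov} and the classical fact that a function with a nondegenerate oscillating phase has a small Fourier transform, in the form due to H\"ormander~\cite{hormander}.

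Finally, the lower bound is a form of data hiding~\cite{mww}. Multipartite hiding has been studied for Werner states of large local dimension~\cite{eggeling,harrow,akresh}. We deal with the dual symmetry, and with fixed $D$ and large $n$.

\section{Permutation symmetry and classical shadows}
This section fixes notation (Sec.~\ref{sec:not}), recalls the structure of PI operators (Sec.~\ref{sec:pi}) and describes the protocol of Ref.~\cite{sl} (Sec.~\ref{sec:protocol}).

\subsection{Notations}\label{sec:not}
The Hilbert space is $(\mathbb{C}^D)\tn$ with $D\ge2$. The trace, Frobenius and spectral norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $\ev{A}:=\braket{v|A|v}$. We set $G=\mathsf{SU}(D)$ and call $\mathsf{T}$ its diagonal subgroup. Integrals over both groups use the normalized Haar measure. The \emph{type} $\mu$ of a string in $[D]^n$ lists how often each symbol occurs, and $\Pi_\mu$ projects onto the strings of type $\mu$. For $t\in\mathsf{T}$ we have $t\tn=\sum_\mu t^\mu\Pi_\mu$, where $t^\mu=\prod_at_a^{\mu_a}$. The letters $c,C$ denote positive constants that depend only on $D$ and may change between occurrences.

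\subsection{Permutation invariance}\label{sec:pi}
Let $\LPI$ be the space of operators that commute with all permutations of the qudits, and let $\mathcal{T}$ be the twirl over these permutations. By Schur--Weyl duality~\cite{fulton}, in a suitable basis, every $g\in G$ and $O\in\LPI$ satisfy
\begin{equation}
g\tn\cong\bigoplus_\lambda I_{d_\lambda}\otimes\pi_\lambda(g),\qquad O\cong\bigoplus_\lambda I_{d_\lambda}\otimes O_\lambda .
\end{equation}
Here $\lambda$ runs over the partitions of $n$ with at most $D$ parts, and the $\pi_\lambda$ are inequivalent irreducible representations (irreps) of $G$. Their dimensions $m_\lambda$ satisfy $\sum_\lambda m_\lambda^2=\dPI$ and
\begin{equation}\label{eq:dims}
m_\lambda=\prod_{a<b}\frac{\lambda_a-\lambda_b+b-a}{b-a}=\frac{d_\lambda}{n!}\prod_{(i,j)\in\lambda}(D+j-i).
\end{equation}
The $k$-th box of $\lambda$, read row by row, has $j-i\le k-1$. Hence $m_\lambda\le\binom{n+D-1}{n}d_\lambda$.

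We state our upper bounds for PI observables and arbitrary states. For a PI state and an arbitrary observable, one replaces $O$ by $\mathcal{T}(O)$, which preserves the expectation value and increases none of the three norms.

\subsection{The shallow protocol}\label{sec:protocol}
In symm-PI one draws a Haar-random $W\in G$, applies $W\tn$, measures in the computational basis and keeps the type $\mu$. The effects and the measurement channel are
\begin{align}
E_{W,\mu}&=(W^\dagger)\tn\,\Pi_\mu\,W\tn,\\
\MM(X)&=\int dW\sum_\mu\Tr[XE_{W,\mu}]\,E_{W,\mu}.
\end{align}
The estimator of Ref.~\cite{sl} is $\hat o_{\rm can}=\Tr[\MM^{-1}(O)E_{W,\mu}]$, with the inverse on $\LPI$ computed numerically.

\section{Variance of shallow permutation-invariant classical shadows}
We first construct an estimator that avoids the channel inversion (Sec.~\ref{sec:est}). We then use it to control the channel itself (Sec.~\ref{sec:channel}).

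\subsection{A closed-form estimator}\label{sec:est}
For $O\in\LPI$ define $F_O(g)=\sum_\lambda m_\lambda\Tr[O_\lambda\pi_\lambda(g)^\dagger]$. Schur orthogonality gives
\begin{align}
\int_GF_O(g)\,g\tn dg&=O,\label{eq:inv}\\
\int_G|F_O(g)|^2dg&=\sum_\lambda m_\lambda\|O_\lambda\|_2^2=:\|O\|_*^2.\label{eq:planch}
\end{align}
Weyl's integration formula states that, for continuous $f$,
\begin{equation}\label{eq:weyl}
\int_Gf(g)\,dg=\int_GdW\int_{\mathsf T}J(t)f(W^\dagger tW)\,dt,
\end{equation}
where $J(t)=\prod_{a<b}|t_a-t_b|^2/D!$ is a probability density. We define
\begin{equation}\label{eq:est}
\hat o=f_O(W,\mu):=\int_{\mathsf T}J(t)\,F_O(W^\dagger tW)\,t^\mu\,dt.
\end{equation}
This is real for Hermitian $O$, since then $F_O(g^\dagger)=\overline{F_O(g)}$.

For qubits the type is a Hamming weight $h$. Let $o_\lambda(h)$ be the diagonal entry of $\pi_\lambda(W)O_\lambda\pi_\lambda(W)^\dagger$ at the basis vector of weight $h$, or zero if there is no such vector. Then Eq.~\eqref{eq:est} reads
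\begin{equation}
\hat o=\sum_\lambda m_\lambda\Big[o_\lambda(h)-\frac{o_\lambda(h-1)+o_\lambda(h+1)}2\Big].
\end{equation}

\begin{theorem}\label{thm:upper}
For all $n$ and $D$, every state and every PI observable $O$, the estimator~\eqref{eq:est} is unbiased and
\begin{equation}
\var[\hat o]\le\|O\|_*^2\le\min\Big\{\dPI\|O\|_\infty^2,\ \tbinom{n+D-1}{n}\|O\|_2^2\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
Since $\sum_\mu t^\mu E_{W,\mu}=(W^\dagger tW)\tn$, Eqs.~\eqref{eq:inv} and~\eqref{eq:weyl} give
\begin{equation}\label{eq:unbiased}
\int dW\sum_\mu f_O(W,\mu)E_{W,\mu}=O,
\end{equation}
which is unbiasedness. By Cauchy--Schwarz,
\begin{equation}\label{eq:pointwise}
|f_O(W,\mu)|^2\le\int_{\mathsf T}J(t)|F_O(W^\dagger tW)|^2dt.
\end{equation}
The right side does not depend on $\mu$, and its average over $W$ is $\|O\|_*^2$. The remaining inequality follows from $\|O_\lambda\|_2^2\le m_\lambda\|O\|_\infty^2$, from $\|O\|_2^2=\sum_\lambda d_\lambda\|O_\lambda\|_2^2$, and from the bound on $m_\lambda/d_\lambda$ in Sec.~\ref{sec:pi}.
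\end{proof}

\subsection{Measurement channel and variance}\label{sec:channel}
The guarantee carries over to the original post-processing.

\begin{proposition}\label{prop:channel}
For every state and every PI observable,
\begin{equation}
\var[\hat o_{\rm can}]\le\Tr[O\MM^{-1}(O)]\le\frac{D^D}{D!}\|O\|_*^2.
\end{equation}
For $D=2$, the smallest eigenvalue of $\MM$ on $\LPI$ is exactly $1/(2n+1)$.
\end{proposition}
\begin{proof}
Equip functions of $(W,\mu)$ with the norm $\|f\|^2=\int dW\sum_\mu|f|^2$. Let $\mathcal{A}$ send $X\in\LPI$ to the function $\Tr[XE_{W,\mu}]$, so that $\MM=\mathcal{A}^*\mathcal{A}$ on $\LPI$. Equation~\eqref{eq:unbiased} says that $\mathcal{A}^*f_O=O$ for all $O\in\LPI$. Hence $\MM$ is invertible there, and $\hat o_{\rm can}=\mathcal{A}(\mathcal{A}^*\mathcal{A})^{-1}\mathcal{A}^*f_O$ is an orthogonal projection of $f_O$. The characters $t^\mu$ are orthonormal on $\mathsf T$, so Bessel's inequality and Eq.~\eqref{eq:weyl} give
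\begin{equation}\label{eq:bessel}
\begin{split}
\Tr[O^\dagger\MM^{-1}(O)]&=\|\hat o_{\rm can}\|^2\le\|f_O\|^2\\
&\le\int_GJ(g)|F_O(g)|^2dg,
\end{split}
\end{equation}
where $J$ is extended to a class function. Hadamard's inequality for the Vandermonde determinant gives $J\le D^D/D!$. Outcome probabilities are at most one, so $\var[\hat o_{\rm can}]\le\|\hat o_{\rm can}\|^2$. The eigenvalue is computed in App.~\ref{app:eig}.
\end{proof}

\section{Optimality among single-qudit measurements}
We now show that the order $\dPI$ is forced by the measurements. We state the result in Sec.~\ref{sec:lower}, and in Sec.~\ref{sec:hidden} we deduce it from a construction carried out in Apps.~\ref{app:con} and~\ref{app:prod}.

\subsection{Sample complexity}\label{sec:lower}
A \emph{product vector} is a tensor product $v=v_1\otimes\dots\otimes v_n$ of unit vectors. It is \emph{aligned} if all the $v_i$ belong to one orthonormal basis of $\mathbb{C}^D$.

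A measurement on $S$ copies is \emph{separable} if its effects are nonnegative combinations of projectors onto vectors $v^{(1)}\otimes\dots\otimes v^{(S)}$, with each $v^{(j)}$ a product vector. This covers every adaptive sequence of single-qudit measurements on the $nS$ qudits. The measurement is \emph{aligned} if each $v^{(j)}$ can be taken aligned. This covers symm-PI and the correlated rotations of Ref.~\cite{vankirk}, with any post-processing and any rule for choosing $W$ from earlier outcomes.

\begin{theorem}\label{thm:lower}
Fix $D\ge2$ and let $n$ be sufficiently large. For each of the two classes of measurements there is a PI observable $O$ with $\|O\|_\infty=1$ and the following property. Let $0<\varepsilon\le1/12$ and $0<\delta\le1/3$. Suppose a measurement in the class estimates $\Tr[\rho O]$ from $\rho^{\otimes S}$ within $\varepsilon$, with probability at least $1-\delta$, for every PI state $\rho$. Then
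\begin{align}
S&\ge c\,n^{D^2-1}\,\frac{\log(1/\delta)}{\varepsilon^2}&&\text{(aligned)},\label{eq:lowA}\\
S&\ge\frac{c\,n^{D^2-1}}{(\log n)^{D^2+2D-1}}\,\frac{\log(1/\delta)}{\varepsilon^2}&&\text{(separable)}.\label{eq:lowS}
\end{align}
The measurement may depend on $O$.
\end{theorem}

By Eq.~\eqref{eq:samples} and Theorem~\ref{thm:upper}, the bound~\eqref{eq:lowA} is tight in $n$, $\varepsilon$ and $\delta$. By Chebyshev's inequality, it also implies that every unbiased estimator of this $O$ from symm-PI data has worst-case variance $\Omega(n^{D^2-1})$.

\subsection{An operator hidden from product vectors}\label{sec:hidden}
The theorem rests on the following statement.

\begin{proposition}\label{prop:hidden}
Fix $D\ge2$, set $N=D^2-1$ and let $n$ be sufficiently large. There are a PI state $\sigma>0$ and a Hermitian $\Delta\in\LPI$ with $\|\Delta\|_1=1$ such that
\begin{equation}\label{eq:dom}
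|\ev{\Delta}|\le\theta\,\ev{\sigma}
\end{equation}
for all aligned $v$, with $\theta=Cn^{-N/2}$. There is also such a pair for which Eq.~\eqref{eq:dom} holds for all product vectors, with $\theta=Cn^{-N/2}(\log n)^{D+N/2}$.
\end{proposition}

The idea is to integrate tensor powers of slightly deformed unitaries $g$ against a rapidly oscillating phase. The phase is nondegenerate, which keeps the trace norm large, yet it depends only on the eigenbasis of $g$. A product vector sees only the eigenbases close to its own factors, which costs $n^{-(D^2-D)/2}$. The integral over the eigenvalues then confines the signal to nearly balanced types. The state $\sigma$ makes those outcomes more likely than the maximally mixed state does, by a factor $n^{(D-1)/2}$, and so masks the signal further. Together the two effects give $n^{-N/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the pair for the class at hand, with $n$ so large that $\theta\le1/2$. Summing Eq.~\eqref{eq:dom} over the computational basis gives $|\Tr\Delta|\le\theta$. Set $O={\rm sgn}(\Delta)$, $\Delta'=\Delta-\Tr[\Delta]\sigma$, and
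\begin{equation}\label{eq:pairstates}
\rho_0=\tfrac12(|\Delta|+\sigma),\qquad\rho_1=\rho_0+6\varepsilon\Delta'.
\end{equation}
Both are PI states, because $\Tr\Delta'=0$ and $\Delta'\ge-2\rho_0$. Their expectation values differ by $6\varepsilon\Tr[O\Delta']\ge6\varepsilon(1-\theta)\ge3\varepsilon$.

For every admissible $v$ we have $|\ev{\Delta'}|\le4\theta\ev{\rho_0}$. Therefore
\begin{equation}
0\le\frac{\ev{\rho_1}^2}{\ev{\rho_0}}\le\ev{\Xi},\quad\Xi:=(1+576\varepsilon^2\theta^2)\rho_0+12\varepsilon\Delta'.
\end{equation}
Let $E$ be the effect of the event that the estimate is within $\varepsilon$ of $\Tr[\rho_1O]$. Its probability is at least $1-\delta$ under $\rho_1$ and at most $\delta$ under $\rho_0$. Expanding $E$ and $I-E$ into admissible projectors gives a resolution $I=\sum_{\mathbf v}c_{\mathbf v}\ket{\mathbf v}\bra{\mathbf v}$ with $c_{\mathbf v}\ge0$. By Cauchy--Schwarz over the terms of $E$,
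\begin{equation}
\begin{split}
\frac{(1-\delta)^2}{\delta}&\le\sum_{\mathbf v}c_{\mathbf v}\prod_{j=1}^S\frac{\langle\rho_1\rangle_{v^{(j)}}^2}{\langle\rho_0\rangle_{v^{(j)}}}\\
&\le\Tr[\Xi^{\otimes S}]\le e^{576\varepsilon^2\theta^2S}.
\end{split}
\end{equation}
For $\delta\le1/3$ the left side is at least $\delta^{-1/4}$. Thus $S\ge c\log(1/\delta)/(\varepsilon\theta)^2$, which gives both bounds.
\end{proof}

\section{Permutation-invariant classical shadows with two-qudit gates}
The norm $\|O\|_*$ collects contributions from all irreps. If the outcome revealed even a little about $\lambda$, most of them could be dropped. Swap tests provide such information without disturbing the type.

\subsubsection{Paired protocol}
Let $n\ge4$. Choose $p=\lfloor n/2\rfloor$ disjoint pairs of qudits uniformly at random; for a PI state a fixed pairing will do. Apply a Haar-random $W\tn$ and measure each pair in the basis
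\begin{equation}
\{\ket{aa}\}_a\cup\{(\ket{ab}\pm\ket{ba})/\sqrt2\}_{a<b}.
\end{equation}
A leftover qudit is measured in the computational basis. This takes one layer of two-qudit gates. Record $W$, the total type $\mu$, and the sum $z$ of the $p$ swap eigenvalues.

\subsubsection{Estimator and variance}
\begin{theorem}\label{thm:pair}
Every PI observable has an unbiased estimator from the data $(W,\mu,z)$ such that, for every state,
\begin{equation}
\var[\hat o]\le22\,(n+D)^{D^2-3/2}\,\|O\|_\infty^2.
\end{equation}
\end{theorem}
\begin{proof}
Let $Q_z$ be the spectral projectors of the sum of the swaps of one fixed pairing. The effects of the protocol are $\mathcal{T}(Q_z)E_{W,\mu}$. The operator $\mathcal{T}(Q_z)$ commutes with all permutations and all $g\tn$. It therefore acts on block $\lambda$ as a scalar $P(z|\lambda)$, which is the law of $z$ in the maximally mixed state of that block.

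The sum of all $\binom n2$ swaps acts on the block as the scalar $c_\lambda=\sum_{(i,j)\in\lambda}(j-i)$. So one swap has mean $\chi=c_\lambda/\binom n2$, and the product of two independent uniformly random swaps has mean $\chi^2$. Two such swaps share a qudit with probability at most $4/n$. Hence the mean $\chi'$ of a product of two disjoint swaps satisfies $\chi'-\chi^2\le8/n$. It follows that $P(\cdot|\lambda)$ has mean $p\chi$ and variance
\begin{equation}
p(1-\chi^2)+p(p-1)(\chi'-\chi^2)\le5n/2.
\end{equation}
By Chebyshev's inequality, the window $\mathcal{I}_\lambda=\{z:|z-p\chi|\le\sqrt{5n}\}$ has probability $P_\lambda\ge1/2$.

Let $O^{(z)}$ have blocks $O_\lambda/P_\lambda$ if $z\in\mathcal{I}_\lambda$, and zero otherwise. We take $\hat o=f_{O^{(z)}}(W,\mu)$. It is unbiased by Eq.~\eqref{eq:unbiased}, because $\sum_z\mathcal{T}(Q_z)O^{(z)}=O$. Since $\sum_\mu E_{W,\mu}=I$, the outcome $z$ is independent of $W$. Equation~\eqref{eq:pointwise} then gives
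\begin{equation}\label{eq:window}
\var[\hat o]\le\max_z\|O^{(z)}\|_*^2\le4\|O\|_\infty^2\max_z\sum_{\lambda:\,z\in\mathcal{I}_\lambda}m_\lambda^2.
\end{equation}

For fixed $z$, the condition $z\in\mathcal{I}_\lambda$ confines $c_\lambda$ to an interval of length at most $2\sqrt5\,n^{3/2}$. Put $w_\lambda=\lambda_1-\lambda_D+D$. By Eq.~\eqref{eq:dims}, $m_\lambda^2\le w_\lambda(n+D)^{D^2-D-1}$. The partitions with given $\lambda_2,\dots,\lambda_{D-1}$ form a chain in which each step moves a box from row $D$ to row $1$. A step from $\lambda$ increases $c_\lambda$ by exactly $w_\lambda$. By telescoping, the sum of $w_\lambda$ over the admissible part of a chain is at most $2\sqrt5\,n^{3/2}+n+D$. There are at most $(n+1)^{D-2}$ chains. Inserting these bounds in Eq.~\eqref{eq:window} proves the claim, as $4(2\sqrt5+1)<22$.
\end{proof}

\section{Conclusion and Outlook}
The worst-case variance of shallow PI-CSs is of the order of the dimension of the PI operator space. Arbitrary single-qudit measurements can lower the resulting sample cost by at most a polylogarithmic factor, whereas one entangling layer lowers it by a factor of order at least $\sqrt n$.

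\subsection{Applications}
If the state is PI and $O$ acts on $k$ qudits, Theorem~\ref{thm:upper} can be applied to the reduced state. The type of $k$ qudits is simulated by drawing $k$ symbols from $\mu$ without replacement. For qubits the variance is then at most $\binom{k+3}3\|O\|_\infty^2$, for every $n$. Local Clifford CSs guarantee $4^k\|O\|_\infty^2$~\cite{hkp}.

Our results also fix the exponent of data hiding with PI states. Apply Eqs.~\eqref{eq:inv} and~\eqref{eq:planch} to $O={\rm sgn}(\rho-\rho')$ for two PI states. They yield some $g$ with $|\Tr[(\rho-\rho')g\tn]|\ge\|\rho-\rho'\|_1/\sqrt{\dPI}$. Measuring every qudit in the eigenbasis of $g$ separates the outcome distributions by at least this much in $\ell_1$ distance. For the states of Eq.~\eqref{eq:pairstates}, no separable measurement on one copy achieves more than $8\theta\|\rho_0-\rho_1\|_1$. The largest hiding ratio is therefore $n^{(D^2-1)/2}$, up to a polylogarithmic factor.

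\subsection{Future works}
We do not know whether a logarithmic loss in Eq.~\eqref{eq:lowS} is necessary, nor whether the exponent in Theorem~\ref{thm:pair} is the best possible for one entangling layer. The constants in our lower bounds have not been tracked in $D$, so the regime where $D$ grows with $n$ is open. Finally, our lower bounds concern the worst case. The GHZ benchmarks of Ref.~\cite{sl} show much smaller variances, and it would be useful to characterize the states and observables for which this happens.

\onecolumngrid
\appendix
\bigskip
These appendices contain the remaining proofs. We first compute the smallest eigenvalue of the qubit channel (App.~\ref{app:eig}). We then prove Proposition~\ref{prop:hidden}, by constructing an operator with large trace norm (App.~\ref{app:con}) and bounding it on product vectors (App.~\ref{app:prod}).

\section{Smallest eigenvalue of the measurement channel}\label{app:eig}
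Let $D=2$. The channel commutes with conjugation by $g\tn$, so it preserves the components of $\LPI$ of spin $\ell=0,\dots,n$ under this action. We treat them separately.

The component $\ell=n$ is a single irrep, so $\MM$ is a scalar on it. It contains the unit-norm operator $X=(\ket0\bra1)\tn$. The diagonal entries of $W\ket0\bra1W^\dagger$ are opposite and have squared modulus $u(1-u)$, where $u=|W_{00}|^2$ is uniform on $[0,1]$. The eigenvalue is therefore
\begin{equation}
\Tr[X^\dagger\MM(X)]=\sum_{h=0}^n\binom nh^2\int_0^1u^n(1-u)^ndu=\binom{2n}n\frac{(n!)^2}{(2n+1)!}=\frac1{2n+1}.
\end{equation}

Now let $O$ have spin $\ell\le n-1$. Identify $G$ with the three-sphere through $g=\cos\vartheta\,I+i\sin\vartheta\,(e_1X+e_2Y+e_3Z)$, where $X,Y,Z$ now denote the Pauli matrices and $\vec e$ is a unit vector. Then $J=2-2\cos^2\vartheta$. We use the standard description of harmonics on this sphere~\cite[Ch.~IX]{vilenkin}. The matrix elements of $\pi_\lambda$ span the harmonics of degree $m_\lambda-1$. Those of degree $k$ and spin $\ell$ under conjugation have the form $\sin^\ell\vartheta\,p_{k-\ell}(\cos\vartheta)\,\mathcal{Y}(\vec e)$, with $\mathcal{Y}$ a spherical harmonic of degree $\ell$. The $p_j$ are the orthonormal Gegenbauer polynomials of parameter $\ell+1$, which satisfy
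\begin{equation}
u\,p_j(u)=a_{j+1}p_{j+1}(u)+a_jp_{j-1}(u),\qquad a_{j+1}^2=\frac{(j+1)(j+2\ell+2)}{4(j+\ell+1)(j+\ell+2)}.
\end{equation}
The map $O\mapsto F_O$ commutes with conjugation, so $F_O$ has spin $\ell$. It has degree at most $n$, and its degree-$n$ part has squared norm $(n+1)\|O_{(n)}\|_2^2$. Only this part contributes to the degree-$(n+1)$ part of $\cos\vartheta\,F_O$, with squared coefficient
\begin{equation}
a_{n-\ell+1}^2=\frac{(n-\ell+1)(n+\ell+2)}{4(n+1)(n+2)}\ge\frac1{2(n+1)}.
\end{equation}
Hence $2\int\cos^2\vartheta\,|F_O|^2dg\ge\|O_{(n)}\|_2^2$. Since $m_\lambda\le n-1$ for $\lambda\ne(n)$, Eq.~\eqref{eq:bessel} gives
\begin{equation}
\Tr[O^\dagger\MM^{-1}(O)]\le2\sum_\lambda m_\lambda\|O_\lambda\|_2^2-\|O_{(n)}\|_2^2\le(2n+1)\|O\|_2^2.
\end{equation}
This completes the proof of Proposition~\ref{prop:channel}.

\section{Construction of the hidden operator}\label{app:con}
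After some notation (Sec.~\ref{app:notation}), we build a phase function on $G$ (Sec.~\ref{app:phase}) and use it to define the operator and bound its trace norm (Sec.~\ref{app:trace}).

\subsection{Notation}\label{app:notation}
Let $\fh$ be the space of traceless Hermitian $D\times D$ matrices, with Frobenius norm $|\cdot|$. It splits into the diagonal matrices $\ft$ and the off-diagonal matrices $\fm$, and we write $H=H_\ft+H_\fm$. The dimensions are
\begin{equation}
r=\dim\ft=D-1,\qquad q=\dim\fm=D^2-D,\qquad N=r+q.
\end{equation}
Parameters are fixed in the following order, each depending only on $D$: the phase function, a small radius $\gamma$, a bump function $\beta$, and a small $s_0>0$. After that $n$ is taken large. All constants, including those in $\mathcal{O}(\cdot)$, are uniform in $n$, in $s\in(0,s_0]$ and in the product vector $v$.

\subsection{A phase that depends only on the eigenbasis}\label{app:phase}
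Fix $y^0\in\ft$ with $0<|y^0_a-y^0_b|<\pi/2$ for all $a\ne b$. For $x\in\fm$ and $y\in\ft$ put $w=e^{ix}$, $t=e^{iy}$ and $g(x,y)=wtw^\dagger$. Along any curve,
\begin{equation}\label{eq:chart}
-ig^\dagger\dot g=w\big(t^\dagger\omega_x(\dot x)\,t-\omega_x(\dot x)+\dot y\big)w^\dagger,\qquad\omega_x(\dot x):=-iw^\dagger\dot w.
\end{equation}
Since $\omega_0(\dot x)=\dot x$ and $e^{iy^0}$ has distinct eigenvalues, $(x,y)$ are coordinates on $G$ near $(0,y^0)$.

Let $B\in\fm$ have all its off-diagonal entries equal to one. For a real parameter $\kappa$, define the phase $\Phi$ and its gradient $\xi(g)\in\fh$ by
\begin{equation}
\Phi(g(x,y))=\Tr[Bx]+\frac\kappa2|x|^2,\qquad\dot\Phi=\Tr\big[\xi(g)\,(-ig^\dagger\dot g)\big].
\end{equation}
Set $\eta=w^\dagger\xi w$. As $\Phi$ does not depend on $y$, Eq.~\eqref{eq:chart} shows that $\eta\in\fm$. It also shows that $\zeta:=t\eta t^\dagger-\eta\in\fm$ satisfies $\Tr[\zeta\,\omega_x(\dot x)]=\Tr[(B+\kappa x)\dot x]$ for all $\dot x\in\fm$. For small $x$ this determines $\zeta=R_x(B+\kappa x)$. Here $R_x$ is a smooth family of linear maps of $\fm$, independent of $\kappa$ and $y$, and $R_0$ is the identity. In particular $\zeta$ does not depend on $y$, and
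\begin{equation}\label{eq:eta}
\eta_{ab}(x,y)=\alpha_{ab}(y)\,\zeta_{ab}(x),\qquad\alpha_{ab}(y)=\frac1{e^{i(y_a-y_b)}-1}=-\frac12-\frac i2\cot\frac{y_a-y_b}2\qquad(a\ne b).
\end{equation}

\begin{lemma}\label{lem:nondeg}
For large $\kappa$, the differential of $\xi$ at $(0,y^0)$ is invertible.
\end{lemma}
\begin{proof}
Let $A$ be the invertible map of $\fm$ that multiplies entry $(a,b)$ by $\alpha_{ab}=\alpha_{ab}(y^0)$. Differentiating $\xi=w\eta w^\dagger$ gives, on $\fm\oplus\ft$, the block matrix
\begin{equation}
\begin{pmatrix}\kappa A+A'&P\\P'&0\end{pmatrix},\qquad(P\dot y)_{ab}=i|\alpha_{ab}|^2(\dot y_a-\dot y_b),\qquad P'\dot x=\big(i[\dot x,AB]\big)_\ft,
\end{equation}
where $A'$ does not depend on $\kappa$. For large $\kappa$ the upper left block is invertible, and its Schur complement is $-\kappa^{-1}(P'A^{-1}P+\mathcal{O}(\kappa^{-1}))$. It remains to see that $P'A^{-1}P$ is invertible. We have $(A^{-1}P\dot y)_{ab}=i\bar\alpha_{ab}(\dot y_a-\dot y_b)$ and $(AB)_{ba}=\bar\alpha_{ab}$. Hence
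\begin{equation}
\Tr[\dot y\,P'A^{-1}P\dot y]=-\sum_{a\ne b}\bar\alpha_{ab}^{\,2}(\dot y_a-\dot y_b)^2=\frac14\sum_{a\ne b}\Big(\cot^2\frac{y^0_a-y^0_b}2-1\Big)(\dot y_a-\dot y_b)^2.
\end{equation}
By the choice of $y^0$, this is positive for every nonzero $\dot y\in\ft$.
\end{proof}

Fix such a $\kappa$. Let $U=\{x\in\fm:|x|\le\gamma\}$ and $Y=\{y\in\ft:|y-y^0|\le\gamma\}$. We take $\gamma$ so small that the coordinates are valid and the differential of $\xi$ is invertible near $U\times Y$. A few further smallness conditions on $\gamma$ appear below. Let $\beta\ge0$ be a nonzero smooth function on $G$ supported in the interior of $g(U\times Y)$.

\subsection{The operator and its trace norm}\label{app:trace}
For $0<s\le s_0$ define the PI operator
\begin{equation}
\Delta_s=\int_G\beta(g)\,e^{ins\Phi(g)}\Big[\Big(\frac ID+s\,\xi(g)\Big)g^\dagger\Big]\tn dg.
\end{equation}
We need the following theorem of H\"ormander~\cite{hormander}; see also Ref.~\cite[Ch.~IX, Sec.~1]{stein}. Let $a(u,u')$ be smooth and compactly supported on $\mathbb{R}^N\times\mathbb{R}^N$. Let $\Psi$ be real and smooth, with $\det(\partial^2\Psi/\partial u\,\partial u')\ne0$ on the support of $a$. Then the integral operator with kernel $a\,e^{i\ell\Psi}$ has norm at most $C_{a,\Psi}\,\ell^{-N/2}$ on $L^2(\mathbb{R}^N)$, for all $\ell>0$.

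\begin{lemma}\label{lem:trace}
$\|\Delta_s\|_1\ge c\,s^{N/2}$.
\end{lemma}
\begin{proof}
We test $\Delta_s$ against $Q=\int\psi(g)g\tn dg$, where $\psi=\beta e^{-ins\Phi}$. Every irrep of $G$ occurs in the regular representation, so $\|Q\|_\infty$ is at most the norm of convolution by $\psi$ on $L^2(G)$. After the unitary substitution $g'\mapsto g'^{-1}$, this operator has kernel $\psi(gg')$. The derivative of $\Phi(gg'e^{iuH})$ at $u=0$ is $\Tr[\xi(gg')H]$. By Lemma~\ref{lem:nondeg}, the mixed Hessian of $\Phi(gg')$ is therefore nondegenerate on the support of the kernel. A finite partition of unity and H\"ormander's theorem give
\begin{equation}\label{eq:Q}
\|Q\|_\infty\le C(ns)^{-N/2}.
\end{equation}

For $g,g'$ in the support of $\beta$, write $g'=ge^{iH}$ with $|H|\le C\gamma$. Then
\begin{equation}
\Tr[\Delta_sQ]=\iint\beta(g)\beta(g')\,z^n\,dg\,dg',\qquad z=e^{is(\Phi(g)-\Phi(g'))}\,\Tr\Big[\Big(\frac ID+s\xi(g)\Big)e^{iH}\Big].
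\end{equation}
Since $\Phi(g')-\Phi(g)=\Tr[\xi(g)H]+\mathcal{O}(|H|^2)$, the linear terms of $\log z$ cancel, and
\begin{equation}
\log z=-\frac{|H|^2}{2D}+\mathcal{O}\big((s+|H|)|H|^2\big).
\end{equation}
For small $\gamma$ and $s_0$ it follows that $|z^n-e^{-n|H|^2/2D}|\le C(s+|H|)\,n|H|^2e^{-n|H|^2/4D}$. The Gaussian contributes at least $cn^{-N/2}$ to the integral, and the error at most $C(s+n^{-1/2})n^{-N/2}$. Thus $|\Tr[\Delta_sQ]|\ge cn^{-N/2}$ for small $s_0$ and large $n$. Dividing by the bound~\eqref{eq:Q} proves the lemma.
\end{proof}

\section{Expectation values on product vectors}\label{app:prod}
We introduce three quantities that describe a product vector (Sec.~\ref{app:stats}). In terms of these we bound $\ev{\Delta_s}$ from above (Sec.~\ref{app:signal}) and $\ev\sigma$ from below (Sec.~\ref{app:mask}). We then compare the two (Sec.~\ref{app:compare}).

\subsection{Distance to a basis}\label{app:stats}
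Fix a product vector $v$ and let $\Sigma=\sum_i(\ket{v_i}\bra{v_i}-I/D)\in\fh$. For $x\in U$ put $u_i=e^{-ix}v_i$. Let $a_i$ be an index that maximizes $|\braket{a|u_i}|$, and let $k_i=1-|\braket{a_i|u_i}|^2$. Define the continuous functions
\begin{equation}
K(x)=\sum_ik_i,\qquad L_\ft(x)=\big|(e^{-ix}\Sigma e^{ix})_\ft\big|,\qquad L_\fm(x)=\big|(e^{-ix}\Sigma e^{ix})_\fm\big|.
\end{equation}
Let $e_i\in\fm$ consist of the off-diagonal entries of $\ket{u_i}\bra{u_i}$ in row $a_i$ and column $a_i$. Then
\begin{equation}\label{eq:expand}
\ket{u_i}\bra{u_i}=\ket{a_i}\bra{a_i}+e_i+\mathcal{O}(k_i),\qquad|e_i|^2\le2k_i.
\end{equation}
Let $\mu$ be the type of the string $(a_i)$ and put $\bar\mu={\rm diag}(\mu)-nI/D\in\ft$. Summing Eq.~\eqref{eq:expand} over $i$ gives
\begin{equation}\label{eq:sums}
\big||\bar\mu|-L_\ft\big|\le CK,\qquad\Big|\sum_ie_i\Big|\le L_\fm+CK.
\end{equation}

\begin{lemma}\label{lem:vol}
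Suppose $|\Sigma|\le\sqrt n$, and let $x'$ minimize $K$ on $U$. Then $K(x)\ge cn|x-x'|^2$ on $U$. If $v$ is also aligned, then $L_\fm\le C\sqrt K$ on $U$.
\end{lemma}
\begin{proof}
Since $U$ is bounded, for the first claim we may assume $K(x)\le c'n$ with a small constant $c'$. Then Eq.~\eqref{eq:sums} gives $\mu_a\ge n/2D$ for all $a$. So for each $a$ there is an $i$ with $a_i(x)=a$ and $k_i(x)+k_i(x')\le4DK(x)/n$. The projector onto $v_i$ is within $C\sqrt{K(x)/n}$ of both $e^{ix}\ket a\bra ae^{-ix}$ and $e^{ix'}\ket{a'}\bra{a'}e^{-ix'}$, where $a'=a_i(x')$. For small $\gamma$ and $c'$ this forces $a'=a$. The map $x\mapsto(e^{ix}\ket a\bra ae^{-ix})_{a}$ has injective differential at $0\in\fm$, so it is bi-Lipschitz on $U$ for small $\gamma$. Hence $|x-x'|\le C\sqrt{K(x)/n}$.

Now let $v$ be aligned, with the basis vector $\phi_a$ occurring $\nu_a$ times. Then $\Sigma=\sum_a(\nu_a-n/D)\ket{\phi_a}\bra{\phi_a}$, so $|\nu_a-n/D|\le\sqrt n$. Thus $\nu_a\ge n/2D$, and every $k_i$ is at most $2DK/n$. By Eq.~\eqref{eq:expand}, the off-diagonal part of each $e^{-ix}\ket{\phi_a}\bra{\phi_a}e^{ix}$ has norm at most $C\sqrt{K/n}$. This gives $L_\fm\le C\sqrt K$.
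\end{proof}

\subsection{Upper bound for the hidden operator}\label{app:signal}
\begin{lemma}\label{lem:signal}
There are constants $c_0,C_0>0$ such that, for every product vector,
\begin{equation}
D^n|\ev{\Delta_s}|\le C\int_U\mathcal{J}(x)\,dx,\qquad\mathcal{J}:=(1+L_\ft)^{-(N+2)}\,e^{C_0sL_\fm-3c_0K}.
\end{equation}
\end{lemma}
\begin{proof}
In coordinates, $(I/D+s\xi)g^\dagger=D^{-1}w(I+sD\eta)e^{-iy}w^\dagger$, and $\Phi$ does not depend on $y$. Therefore
\begin{equation}\label{eq:inner}
D^n|\ev{\Delta_s}|\le\int_Udx\,\Big|\int_Y\tilde\beta(x,y)\,e^{-i\Tr[\bar\mu y]}\prod_if_i(y)\,dy\Big|,\qquad f_i(y)=e^{iy_{a_i}}\bra{u_i}(I+sD\eta)e^{-iy}\ket{u_i}.
\end{equation}
Here $\tilde\beta$ is $\beta$ times the smooth density of the Haar measure. Fix $x$. Through Eq.~\eqref{eq:eta}, each $f_i$ extends holomorphically to complex traceless diagonal $y$ with $|y-y^0|\le2\gamma$. We bound the product on this complex ball.

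Write $a=a_i$ and $p_b=|\braket{b|u_i}|^2$. Since $\eta$ has zero diagonal, Eq.~\eqref{eq:expand} gives
\begin{equation}
f_i=\varphi_i+sD\,l_i+\mathcal{O}(sk_i),\qquad\varphi_i=\sum_bp_be^{i(y_a-y_b)},\qquad l_i=e^{iy_a}\Tr[e_i\eta e^{-iy}]=\mathcal{O}(\sqrt{k_i}).
\end{equation}
Both $\varphi_i-1$ and its gradient are $\mathcal{O}(k_i)$. As $p_a\ge1/D$,
\begin{equation}
|\varphi_i(y^0)|^2=1-\sum_{b<b'}p_bp_{b'}\big|e^{iy^0_b}-e^{iy^0_{b'}}\big|^2\le1-ck_i.
\end{equation}
For small $\gamma$ the bound $|\varphi_i|^2\le1-ck_i$ thus holds on the whole ball, with a smaller $c$. For small $s_0$ we obtain
\begin{equation}\label{eq:fi}
|f_i|^2=|\varphi_i|^2+2sD\,{\rm Re}\,l_i+\mathcal{O}(sk_i)\le\exp\big(2sD\,{\rm Re}\,l_i-ck_i\big).
\end{equation}

By Eq.~\eqref{eq:eta}, the identity $e^{i(y_a-y_b)}\eta_{ab}=\eta_{ab}+\zeta_{ab}$ holds for complex $y$ as well. Hence
\begin{equation}
l_i=\sum_{b\ne a}\Big[(e_i)_{ab}\eta_{ba}+(e_i)_{ba}\eta_{ab}e^{i(y_a-y_b)}\Big]=\Tr[e_i\eta]+\sum_{b\ne a}(e_i)_{ba}\zeta_{ab}.
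\end{equation}
The matrix $\zeta$ does not depend on $y$, so it remains Hermitian, and ${\rm Re}\,l_i={\rm Re}\,\Tr[e_i(\eta+\zeta/2)]$. This is the same linear function of $e_i$ for every $i$. It follows that $\sum_i{\rm Re}\,l_i\le C|\sum_ie_i|$. With Eqs.~\eqref{eq:sums} and~\eqref{eq:fi}, and for small $s_0$, we get constants $c_0,C_0$ such that
\begin{equation}
\Big|\prod_if_i(y)\Big|\le e^{C_0sL_\fm-4c_0K}
\end{equation}
on the complex ball.

By Cauchy's estimates, the derivatives of the product up to order $N+2$ obey the same bound on $Y$, up to a constant. Integrating by parts $N+2$ times in the direction of $\bar\mu$ when $|\bar\mu|\ge1$, we bound the inner integral in Eq.~\eqref{eq:inner} by $C(1+|\bar\mu|)^{-(N+2)}e^{C_0sL_\fm-4c_0K}$. Finally, Eq.~\eqref{eq:sums} gives $1+L_\ft\le C(1+|\bar\mu|)(1+K)$, and $(1+K)^{N+2}\le Ce^{c_0K}$.
\end{proof}

\subsection{The masking state}\label{app:mask}
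\begin{lemma}\label{lem:mask}
There are a constant $c_1>0$ and a PI state $\sigma>0$ such that, for every product vector and every $x\in U$,
\begin{equation}\label{eq:mask}
D^n\ev\sigma\ge c\,\max\Big\{1,\ \ n^{-N}e^{c_1L_\fm-c_0K},\ \ n^{r/2}(1+K+|\Sigma|)^{-D}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
We take $\sigma=(\sigma_1+\sigma_2+\sigma_3)/3$. The state $\sigma_1=I/D^n$ gives the first bound.

\emph{Second bound.} Let $c_1\le1/4$, and let $\sigma_2$ be the average of $[(I+c_1H)/D]\tn$ over the ball $|H|\le2$ in $\fh$. Choose $H_0$ of unit norm with $e^{-ix}H_0e^{ix}\in\fm$ and $\Tr[H_0\Sigma]=L_\fm$. For $|H-H_0|\le1/n$, the numbers $z_i=\braket{v_i|H|v_i}$ satisfy $\sum_iz_i\ge L_\fm-1$. By Eq.~\eqref{eq:expand} they also satisfy $\sum_iz_i^2\le C(K+1)$. These $H$ fill a fraction $(2n)^{-N}$ of the ball. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we find
\begin{equation}
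D^n\ev{\sigma_2}\ge c\,n^{-N}e^{c_1L_\fm-Cc_1^2K}.
\end{equation}
We choose $c_1$ so that $Cc_1^2\le c_0$.

\emph{Third bound.} Let $\tau$ range over the powers of $1/2$ below a small constant. The set $\mathcal{B}_\tau=\{e^{iH}:|H|\le\tau/2\}$ is a ball for the bi-invariant metric of $G$ and is closed under inversion. Define the PI operator
\begin{equation}
\Lambda_\tau=\frac1{{\rm vol}\,\mathcal{B}_\tau}\Big(\int_{\mathcal{B}_\tau}g\tn dg\Big)^2=\int_G\chi_\tau(g)\,g\tn dg,\qquad\chi_\tau(g)=\frac{{\rm vol}(\mathcal{B}_\tau\cap g\mathcal{B}_\tau)}{{\rm vol}\,\mathcal{B}_\tau}.
\end{equation}
It is positive semidefinite, being the square of a Hermitian operator. The function $\chi_\tau$ takes values in $[0,1]$, is supported on $\{e^{iH}:|H|\le\tau\}$, and is at least $c$ for $|H|\le\tau/4$. On its support $|\Tr\,e^{iH}|\le De^{-c|H|^2}$, so $\Tr\Lambda_\tau\le CD^nn^{-N/2}$. Let $\sigma_3$ be the state proportional to $\sum_\tau\tau\Lambda_\tau$. Then, for every $\tau$,
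\begin{equation}\label{eq:sigma3}
D^n\sigma_3\ge c\,n^{N/2}\,\tau\Lambda_\tau.
\end{equation}

Consider the nonnegative quadratic form $V(H)=\sum_i(\braket{v_i|H^2|v_i}-\braket{v_i|H|v_i}^2)$. Expanding each factor about its mean gives, for $|H|\le\tau$,
\begin{equation}
\prod_i\braket{v_i|e^{iH}|v_i}=\exp\Big(i\Tr[H\Sigma]-\tfrac12V(H)+\mathcal{O}(\tau V(H))\Big)=e^{-V(H)/2}+\mathcal{O}\big(\tau(1+|\Sigma|)e^{-V(H)/8}\big).
\end{equation}
Put $\mathcal{G}=\int_{|H|\le\tau/4}e^{-V(H)/2}dH$. Rescaling $H$ by $4$ shows that $\int_{|H|\le\tau}e^{-V(H)/8}dH\le4^N\mathcal{G}$. Hence $\ev{\Lambda_\tau}\ge[c-C\tau(1+|\Sigma|)]\,\mathcal{G}$. Choose $\tau$ within a factor two of $c'/(1+K+|\Sigma|)$, with $c'$ so small that $\ev{\Lambda_\tau}\ge c\,\mathcal{G}$.

If $\tau<n^{-1/2}$, the third term of Eq.~\eqref{eq:mask} is at most a constant, and the first bound covers it. Otherwise write $H=e^{ix}H'e^{-ix}$. Then $V(H)\le CK|H'_\ft|^2+2n|H'_\fm|^2$. So $V$ is bounded on the region $|H'_\ft|\le\tau/8$, $|H'_\fm|\le n^{-1/2}/8$, which lies in $|H|\le\tau/4$. Thus $\mathcal{G}\ge c\tau^rn^{-q/2}$, and Eq.~\eqref{eq:sigma3} gives $D^n\ev{\sigma_3}\ge c\,n^{r/2}\tau^D$.
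\end{proof}

\subsection{Proof of Proposition~\ref{prop:hidden}}\label{app:compare}
Let $C_1=3N/c_1$, and decrease $s_0$ so that $C_0s_0\le\min\{c_1/2,1/C_1\}$. Fix a product vector $v$ and write $\mathcal{S}=D^n\ev\sigma$. We bound the integral of Lemma~\ref{lem:signal} separately on $U'=\{x\in U:L_\fm(x)<C_1\log n\}$ and on its complement.

Outside $U'$, the second bound of Eq.~\eqref{eq:mask} gives
\begin{equation}
\mathcal{J}\le e^{c_1L_\fm/2-c_0K}\le Cn^Ne^{-c_1L_\fm/2}\,\mathcal{S}\le Cn^{-N/2}\,\mathcal{S}.
\end{equation}

On $U'$, suppose first that $|\Sigma|>\sqrt n$. Then $L_\ft\ge\sqrt n/2$ for large $n$, while $e^{C_0sL_\fm}\le n$. So $\mathcal{J}\le Cn^{-N/2}\le Cn^{-N/2}\mathcal{S}$, by the first bound of Eq.~\eqref{eq:mask}.

Suppose instead that $|\Sigma|\le\sqrt n$. We use the third bound, together with $1+K+|\Sigma|\le(1+K)(1+L_\ft)(1+L_\fm)$ and $N+2\ge D$. On $U'$ this gives
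\begin{equation}
\mathcal{J}\le C\,\Gamma\,n^{-r/2}e^{-c_0K}\,\mathcal{S},\qquad\Gamma:=\sup_{x\in U'}(1+L_\fm)^De^{C_0sL_\fm-c_0K}.
\end{equation}
By Lemma~\ref{lem:vol}, $\int_Ue^{-c_0K}dx\le Cn^{-q/2}$. So $U'$ contributes at most $C\Gamma n^{-N/2}\mathcal{S}$. If $v$ is aligned, the same lemma gives $L_\fm\le C\sqrt K$, and hence $\Gamma\le C$. For a general product vector and $s=1/\log n$, the definition of $U'$ gives $\Gamma\le C(\log n)^D$.

Altogether, we have shown that
\begin{align}
|\ev{\Delta_{s_0}}|&\le Cn^{-N/2}\,\ev\sigma&&\text{for all aligned }v,\\
|\ev{\Delta_{1/\log n}}|&\le Cn^{-N/2}(\log n)^D\,\ev\sigma&&\text{for all product }v.
\end{align}
The Hermitian PI operators $(\Delta_s+\Delta_s^\dagger)/2$ and $(\Delta_s-\Delta_s^\dagger)/2i$ satisfy the same inequalities. By Lemma~\ref{lem:trace}, one of them has trace norm at least $cs^{N/2}$. Let $\Delta$ be that operator divided by its trace norm. The choices $s=s_0$ and $s=1/\log n$ give the two values of $\theta$ in Proposition~\ref{prop:hidden}.\qed

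\end{document}
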